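# Phase Transitions in Community Detection with Arbitrary External Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a network of $n$ nodes is made of two communities, each with algebraic connectivity at least $\alpha$, joined by external edges of density at most $p$. Chen and Hero showed that spectral clustering has a phase transition when the external edges are independent. We study how much of their result survives, for any algorithm, when these edges are arbitrary. Put $r=np/\alpha$ and let the network grow with $p$, $r$ and the ratio of community sizes fixed. For $r<1$, the best squared correlation with the communities that can be guaranteed is exactly $(1+\sqrt{1-r})/2$, and the Fiedler vector attains it. For small $p$ this value drops discontinuously at $r=1$. It remains positive below the Chen–Hero upper bound on the critical density and is zero above that bound.

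For communities of equal size, $r=1$ is half the Chen–Hero critical value, and we obtain finer results. For $r<1$, the optimal expected fraction of correctly labeled nodes is $(3+\sqrt{1-r})/4$. A randomized rounding of the Fiedler vector attains it, and K-means does not. At $r=1$, the optimal squared correlation is $1/k$ when $p=2^{1-k}$, $k\ge2$ and $2^k$ divides $n$. For $1<r<2$, it lies between constant multiples of $p$ and of a positive power of $p$, and it has order $p$ when $r$ is close to $2$.

## I. Introduction

Community detection seeks groups of nodes that are well connected internally and weakly connected to one another. Its sharpest guarantees assume that some edges are random. In an observed network that assumption is hard to check, whereas the connectivity of a group and the number of edges leaving it can be computed. This paper gives the limits of detection when only these two quantities are controlled.

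Let $G$ be a simple graph on $n$ nodes with adjacency matrix $\mathbf A$, degree matrix $\mathbf D$ and Laplacian $\mathbf L=\mathbf D-\mathbf A$. Write $\lambda_i$ for the $i$th smallest eigenvalue. The algebraic connectivity is
$$\lambda_2(\mathbf L)=\min_{\|\mathbf x\|=1,\ \mathbf 1^T\mathbf x=0}\mathbf x^T\mathbf L\mathbf x,\tag{1}$$
and a minimizer $\mathbf y$ is a Fiedler vector. Spectral clustering divides the entries of $\mathbf y$ into two groups by K-means.

Chen and Hero [1] join two arbitrary subnetworks of sizes $n_1\le n_2$ by independent edges of probability $p$. If $\alpha$ is the smaller of the two algebraic connectivities, their bounds on the critical value of $p$ are
$$p_{\rm LB}=\alpha/n_2,\qquad p_{\rm UB}=\alpha/n_1.\tag{2}$$
Below the critical value, detection is almost perfect. They also estimate (2) from real data and call a discovered partition reliable if its external density is at most the estimated $p_{\rm LB}$.

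In this paper the external edges are arbitrary too, and we optimize over all estimators. In the large network limit of [1], with a small fixed $p$, there are two phase transitions. The first is a jump at $p=(1/p_{\rm LB}+1/p_{\rm UB})^{-1}$. Below it we find the optimal worst-case correlation exactly and show that the Fiedler vector achieves it. The second is at $p=p_{\rm UB}$, beyond which no positive correlation can be guaranteed. For $n_1=n_2$ we also find the optimal detectability and the exact worst case of K-means below the jump, solve the critical point for dyadic $p$, and prove polynomial decay in $p$ between the transitions.

## II. Related Works

The analysis in [1] has been extended to noisy networks [2] and to several clusters [3]. Arbitrary communities with random external edges are also treated by semidefinite programming in [4] and by entrywise eigenvector analysis in [5]. Other work lets an adversary modify a stochastic block model [6], [7]. All of these models contain random edges.

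Among deterministic results, the structure theorem of Peng, Sun and Zanetti [8], sharpened by Macgregor and Sun [9], compares eigenvectors of the normalized Laplacian with cluster indicators. In our setting its argument bounds the loss in squared correlation by $np/\lambda_3(\mathbf L)\le r$, where $r=np/\alpha$. We replace $r$ by $(1-\sqrt{1-r})/2$ and show that no estimator does better. This is about four times smaller for small $r$, and it stays below $1/2$ where the earlier bound becomes vacuous.

Boedihardjo, Deng and Strohmer [11], improving on Ling and Strohmer [10], prove that a partition minimizes the ratio cut if every external degree is at most $\alpha/2$. Their four-block example shows that this constant is sharp. It already exhibits the location $r=1$ for equal sizes, and it is the two-dimensional case of our hypercube in Sec. IV. We restrict only the average external degree, and we quantify the best possible performance on both sides of that point.

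Our eigenvector estimate is a relative of the Davis–Kahan double-angle theorems [12]. For a semidefinite perturbation $\mathbf V$ of norm less than the gap $\alpha$, Seelmann [13] obtains $\sin2\theta\le\|\mathbf V\|/\alpha$. We obtain $\sin^22\theta\le\mathbf u^T\mathbf V\mathbf u/\alpha$, where $\mathbf u$ is the unperturbed vector, with no bound on $\|\mathbf V\|$.

We also borrow clipped randomized rounding [14], the comparison of two good clusterings through a spectral vector [15], and the correspondence between linear codes and Cayley graphs [16]. Hedging over all points of a convex relaxation is familiar from list-decodable estimation [17].

## III. Network Model and Phase Transitions under Arbitrary External Edges

Fix $2\le n_1\le n_2$ with $n_1+n_2=n$, and fix $\alpha>0$ and $p\in(0,1]$. For a node set $S$, let $\mathbf L_S$ be the Laplacian of the induced subgraph and let $e(S,S^c)$ count the external edges. Call $S$ *admissible* if
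$$|S|=n_1,\qquad\min\{\lambda_2(\mathbf L_S),\lambda_2(\mathbf L_{S^c})\}\ge\alpha,\qquad e(S,S^c)\le p\,n_1n_2.\tag{3}$$
The governing parameter is
$$r=\frac{np}{\alpha}=\frac p{p_{\rm LB}}+\frac p{p_{\rm UB}}.\tag{4}$$

Represent a nonempty proper node set $T$ by the unit vector
$$\mathbf u_T=\frac{\mathbf 1_T-(|T|/n)\mathbf 1}{\sqrt{|T|(n-|T|)/n}}.\tag{5}$$
An estimator receives $G$ and the parameters, may use randomness, and returns a unit vector $\widehat{\mathbf u}$. Its *overlap* with $S$ is the squared correlation $(\widehat{\mathbf u}^T\mathbf u_S)^2$. The best overlap that can be guaranteed is
$$\Omega_n=\sup_{\widehat{\mathbf u}}\ \min_{(G,S):\ S\text{ admissible}}\ \mathbb E(\widehat{\mathbf u}^T\mathbf u_S)^2.\tag{6}$$

In the *large network limit*, $n\to\infty$ and $n_1/n\to\gamma\in(0,1/2]$, while $p$ and $r$ are fixed with $p<\gamma r$. The last inequality says that $\alpha/n_1$ has a limit below one. No admissible set exists when $\alpha>n_1$.

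**Theorem 1.** *The following hold in the large network limit.*

*Case 1: If $r<1$, then*
$$\Omega_n\to\kappa:=\frac{1+\sqrt{1-r}}2.\tag{7}$$

*Case 2: If $1<r<1/\gamma$, then*
$$\frac{\gamma^3(1-\gamma r)^2}{4}\,p\ \le\ \liminf\Omega_n\ \le\ \limsup\Omega_n\ \le\ \frac{\log(1/\gamma)}{\log(1/p)}.\tag{8}$$

*Case 3: If $r>1/\gamma$, then*
$$\Omega_n\to0.\tag{9}$$

For $p<\gamma^2$ the overlap therefore jumps at $r=1$. The second boundary, $r=1/\gamma$, corresponds to $p=p_{\rm UB}$.

We begin with the Fiedler vector. For every $n$, if $S$ is admissible, $r\le1$ and $\lambda_2(\mathbf L)<\alpha$, then
$$(\mathbf y^T\mathbf u_S)^2\ge\kappa.\tag{10}$$
The eigenvalue condition is automatic for $r<1$, since $\mathbf u_S^T\mathbf L\mathbf u_S=n\,e(S,S^c)/(n_1n_2)\le r\alpha$.

To prove (10), split $\mathbf L=\mathbf L_{\rm in}+\mathbf L_{\rm ex}$ into the Laplacians of the internal and external edges. Put $\mathbf u=\mathbf u_S$ and write $\mathbf y=\mathbf u\cos\theta+\mathbf f\sin\theta$, where $\mathbf f$ is a unit vector orthogonal to $\mathbf 1$ and $\mathbf u$. Then $\mathbf L_{\rm in}\mathbf u=\mathbf 0$. Also $\mathbf f^T\mathbf L_{\rm in}\mathbf f\ge\alpha$, because $\mathbf f$ sums to zero on each community. Let $v=\mathbf f^T\mathbf L_{\rm ex}\mathbf f$. In the basis $\mathbf u,\mathbf f$, the quadratic form of $\mathbf L$ has matrix
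$$\begin{bmatrix}a&b\\b&d\end{bmatrix},\qquad a\le r\alpha,\quad d\ge\alpha+v,\quad b^2\le av,$$
where the last inequality holds because $\mathbf L_{\rm ex}$ is positive semidefinite (PSD). The vector $\mathbf y$ is the lower eigenvector of this matrix. The matrix is not scalar, since its lower eigenvalue is less than $\alpha\le d$. Hence
$$\cos2\theta=\frac{d-a}{\sqrt{(d-a)^2+4b^2}}\ge0.\tag{11}$$
This proves (10) for $r=1$. For $r<1$, we have $(d-a)^2\ge(\alpha-a+v)^2\ge4(\alpha-a)v$, so $4b^2\le a(d-a)^2/(\alpha-a)$. Now (11) gives $\cos^22\theta\ge1-a/\alpha\ge1-r$, which is (10).

The lower bound in (8) comes from a semidefinite relaxation. It is proved in Appendix B.

Each upper bound comes from a single graph with several admissible sets. We build such graphs from *templates*. A template is a finite set $\mathcal X$ with a positive probability measure $\mu$ and symmetric weights $W_{ab}\ge0$. For $A\subset\mathcal X$, define
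$$\mathcal E_A(f)=\frac12\sum_{a,b\in A}\mu_a\mu_bW_{ab}(f_a-f_b)^2,\qquad
\operatorname{den}(A)=\frac{\sum_{a\in A,\,b\notin A}\mu_a\mu_bW_{ab}}{\mu(A)\mu(A^c)}.\tag{12}$$
For $|A|\ge2$, let $\operatorname{gap}(A)$ be the minimum of $\mathcal E_A(f)$ subject to $\sum_{a\in A}\mu_af_a=0$ and $\sum_{a\in A}\mu_af_a^2=1$.

Suppose that $A_1,\dots,A_J$ have measure $\gamma$, and that for some $g>0$ and every $j$,
$$\operatorname{gap}(A_j)\ge g,\quad\operatorname{gap}(A_j^c)\ge g,\quad\operatorname{den}(A_j)<rg,\quad p\max W<rg.\tag{13}$$
Then for all large $n$ there is a graph with admissible sets $S_1,\dots,S_J$ such that $|S_i\cap S_j|/n\to\mu(A_i\cap A_j)$. Consequently,
$$\limsup\Omega_n\le\lambda_{\max}(\mathbf R)/J,\tag{14}$$
where $\mathbf R$ is the correlation matrix of the indicators of the $A_j$. This is proved in Appendix A.

For Theorem 1, take $\mathcal X=\{0,1\}^k$ with coordinates $\xi_i$, and let $A_i=\{\xi_i=1\}$. In the first two cases below, put $W_{ab}=1/(\mu_a+\mu_b)$ for points differing in one coordinate, and put $W_{ab}=0$ otherwise. These are the weights of the Gibbs sampler, for which
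$$\mathcal E_{\mathcal X}(f)=\sum_i\mathbb E\operatorname{Var}(f\mid\xi_j,\ j\ne i).\tag{15}$$

- **Case 1.** Take $k=2$, with Bernoulli($\gamma$) coordinates of correlation $c\in(\sqrt{1-r},1)$. Each side consists of two points and has gap $1$. By (15), $\operatorname{den}(A_i)=1-c^2<r$. Also $\max W=1/\gamma$, so (13) holds with $g=1$. The bound in (14) is $(1+c)/2$. Letting $c\downarrow\sqrt{1-r}$ and using (10) proves (7).

- **Case 2.** Take $k=1+\lfloor\log(1/p)/\log(1/\gamma)\rfloor$ independent Bernoulli($\gamma$) coordinates. We may assume $k\ge2$, since otherwise the upper bound in (8) is trivial. The Efron–Stein inequality [18] says that (15) is at least $\operatorname{Var}f$ under a product measure. Applied with one coordinate fixed, it shows that all the gaps are at least $1$. Moreover $\operatorname{den}(A_i)=1$ and $\max W\le\gamma^{1-k}\le1/p$. Thus (14) gives $1/k$, which proves the upper bound in (8).

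- **Case 3.** Use the same product measure with any $k\ge2$, and put $W\equiv1$. Then $\operatorname{gap}(A)=\mu(A)$ and $\operatorname{den}(A)=1$, so (13) holds with $g=\gamma$. The bound $1/k$ holds for every $k$, proving (9).

The guarantee (10) extends to $M$ communities of any sizes. Suppose that each has algebraic connectivity at least $\alpha$, that each pair has external density at most $p$, and that $r=np/\alpha<1$. Within $\mathbf 1^\perp$, let $\mathcal U$ be the space of vectors constant on communities, and let $\mathcal Y$ be spanned by the lowest $M-1$ eigenvectors. Then every principal angle between $\mathcal U$ and $\mathcal Y$ has squared cosine at least $\kappa$.

Indeed, the Rayleigh quotient is at most $r\alpha$ on $\mathcal U$ and at least $\alpha$ on its orthogonal complement, so $\lambda_M<\alpha\le\lambda_{M+1}$. In the plane of two principal vectors $\mathbf u\in\mathcal U$ and $\mathbf y\in\mathcal Y$, the normal to $\mathbf u$ is orthogonal to $\mathcal U$, and the normal to $\mathbf y$ is orthogonal to $\mathcal Y$. Thus $\mathbf y$ is the lower eigenvector of the form of $\mathbf L$ on this plane, and the proof of (10) applies.

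## IV. Upper and Lower Bounds and Critical Behavior when $n_1=n_2$

For equal sizes, the critical value of [1] is $r=2$. With independent external edges, the overlap of the Fiedler vector tends to one for every $r<2$.

Write $\mathbf x_T=2\mathbf 1_T-\mathbf 1$. The *detectability* of an output $T$ is the fraction of correctly labeled nodes, up to exchanging the labels. It equals $\frac12+|\mathbf x_T^T\mathbf x_S|/(2n)$. Define $\Delta_n$ as in (6), with expected detectability in place of expected overlap. By K-means we mean a global optimum of the two-means objective.

**Theorem 2.** *Let $n_1=n_2$.*

*(a) For $r<1$, in the large network limit,*
$$\Delta_n\to\frac{3+\sqrt{1-r}}4,\tag{16}$$
*whereas the worst-case detectability of K-means on the Fiedler vector tends to*
$$\frac12+\frac{1-r}{2-r}.\tag{17}$$

*(b) If $r=1$, $p=2^{1-k}$ for an integer $k\ge2$, and $2^k$ divides $n$, then*
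$$\Omega_n=\frac1k,\qquad\Delta_n=\frac12+2^{-k}\binom{k-1}{\lfloor(k-1)/2\rfloor}.\tag{18}$$

*(c) For each $r\in(1,2)$ there are $C,\beta>0$, depending only on $r$, such that in the large network limit*
$$\frac{(2-r)^2}{128}\,p\le\liminf\Omega_n\le\limsup\Omega_n\le Cp^\beta.\tag{19}$$
*There are also absolute constants $r_0\in(1,2)$ and $C_0$ such that, for $r_0<r<2$,*
$$\limsup\Omega_n\le C_0\,p.\tag{20}$$

Jensen's inequality gives $2\Delta_n-1\le\sqrt{\Omega_n}$. For small $p$, the optimal detectability therefore falls from $3/4$ to nearly $1/2$ at $r=1$. K-means degrades continuously to chance as $r\uparrow1$. Its worst-case error is about twice the optimum both as $r\downarrow0$ and as $r\uparrow1$.

To attain (16), put $\mathbf t=\sqrt{\kappa n}\,\mathbf y$. Give node $v$ a random label in $\{-1,1\}$ whose mean is $2t_v$ clipped to $[-1,1]$. Choose the sign of $\mathbf x=\pm\mathbf x_S$ so that $\mathbf y^T\mathbf x\ge0$. The probability that the label differs from $x_v$ is at most
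$$\tfrac12\max\{1-2x_vt_v,0\}\le\tfrac12(t_v-x_v)^2.$$
By (10), $\|\mathbf t-\mathbf x\|^2\le n(1-\kappa)$. The expected detectability is thus at least $(1+\kappa)/2$ for every $n$.

Conversely, the two admissible sets built for Case 1 satisfy, for every $T$,
$$|\mathbf x_T^T\mathbf x_{S_1}|+|\mathbf x_T^T\mathbf x_{S_2}|\le\max_\pm\|\mathbf x_{S_1}\pm\mathbf x_{S_2}\|_1=(1+c+o(1))n.$$
Letting $c\downarrow\sqrt{1-r}$ proves (16). The value (17) is proved in Appendix C.

For (18), let $m_j$ be the expected absolute value of the mean of $j$ independent uniform signs. Then $m_j=2^{1-j}\binom{j-1}{\lfloor(j-1)/2\rfloor}$, which is nonincreasing in $j$. The asserted detectability is $(1+m_k)/2\le3/4$. If $\lambda_2(\mathbf L)<\alpha$, then (10) and the rounding above give overlap at least $1/2$ and detectability at least $3/4$, which suffices.

Otherwise $\lambda_2(\mathbf L)=\alpha$. Every admissible $\mathbf x=\mathbf x_S$ then minimizes the Rayleigh quotient in (1), so $\mathbf L\mathbf x=\alpha\mathbf x$. Hence every node has exactly $\alpha/2$ neighbors across this cut.

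Let $\mathbf x'\ne\pm\mathbf x$ be another admissible vector. Put $q=\mathbf x^T\mathbf x'/n$ and $\mathbf f=\mathbf x'-q\mathbf x$. With $\mathbf L$ split according to $\mathbf x$, we have
$$\mathbf f^T\mathbf L\mathbf f=\alpha\|\mathbf f\|^2\le\mathbf f^T\mathbf L_{\rm in}\mathbf f,$$
so $\mathbf f^T\mathbf L_{\rm ex}\mathbf f=0$. Thus $|x'_a-x'_b|=2|q|<2$ on each edge $ab$ cut by $\mathbf x$. It follows that $q=0$ and that the two cuts share no edge.

List all admissible bisections as $\mathbf x_1,\dots,\mathbf x_j$, and group the nodes into $2^j$ cells by their labels. An edge cut by $\mathbf x_i$ changes only label $i$. Cells differing in one label are therefore joined by an $(\alpha/2)$-regular bipartite graph. All cells have the same size, and
$$n/2^j\ge\alpha/2=n/2^k,$$
so $j\le k$. A uniformly chosen admissible bisection has expected overlap $1/j$ with each of them. Their majority vote, with fair tie-breaking, has expected detectability at least $(1+m_j)/2$. This proves both lower bounds in (18).

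For the upper bounds, replace each vertex of the $k$-dimensional hypercube by a clique of size $b=n/2^k$, and each edge by a complete bipartite graph. A coordinate cut has $nb/2=pn^2/4$ edges. Each of its sides has Laplacian eigenvalues $0,2b,4b,\dots$ on vectors constant on cliques, with $0$ simple, and eigenvalue $kb$ on their orthogonal complement. Since $\alpha=2b$, all $k$ coordinate cuts $\mathbf x_i$ are admissible. They are orthogonal, so $\Omega_n\le1/k$. For every $T$,
$$\sum_i|\mathbf x_T^T\mathbf x_i|\le\max_{\sigma\in\{-1,1\}^k}\Big\|\sum_i\sigma_i\mathbf x_i\Big\|_1=nkm_k,$$
which completes the proof of (18).

The lower bound in (19) is (8) with $\gamma=1/2$. For the upper bound, Appendix D uses linear codes to construct polynomially many (in $1/p$) asymptotically uncorrelated admissible bisections. At $r=1$, by contrast, the argument above allows at most $\log_2(2/p)$. The bound (20) is proved in Appendix E.

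## V. Application to Validating Discovered Communities

For a discovered partition $(T,T^c)$ whose sides are connected and have at least two nodes each, the estimates of [1] determine
$$\widehat r(T)=\widehat p/\widehat p_{\rm LB}+\widehat p/\widehat p_{\rm UB}.$$
Any three unit vectors satisfy $(\mathbf y^T\mathbf u)^2+(\mathbf y^T\mathbf u')^2\le1+|\mathbf u^T\mathbf u'|$. By (10), two partitions of any sizes with $\widehat r(S)<1$ and $\widehat r(T)<1$ must therefore obey
$$|\mathbf u_S^T\mathbf u_T|\ge\frac{\sqrt{1-\widehat r(S)}+\sqrt{1-\widehat r(T)}}2.\tag{21}$$
Thus $\widehat r<1$ certifies, without a random model, that a partition is correlated with every other partition passing the same test. The hypercube shows that this fails at $\widehat r=1$.

For bisections, the reliable region of [1] is $\widehat r\le2$. All the bisections in Appendix D lie in that region, although they are asymptotically uncorrelated with one another.

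The rounded estimates in Table I of [1] give $\widehat r\approx1.1$ for the political books network, and $\widehat r\approx1.6$ and $4.3$ for the two power grid cuts. The first is classified there as reliable, and it agrees well with the known labels. It narrowly misses the region where these estimates alone give the certificate (21).

## VI. Conclusion

With arbitrary external edges of small fixed density, the optimal overlap in large networks jumps at $(1/p_{\rm LB}+1/p_{\rm UB})^{-1}$ and vanishes above $p_{\rm UB}$. Below the jump the Fiedler vector is optimal among all estimators, but for equal sizes its K-means rounding is not. Between the transitions our bounds do not always match. For equal sizes, the exponent of $p$ remains open when $1<r\le r_0$. For unequal sizes, we do not know whether the logarithmic upper bound in (8) can always be replaced by a power of $p$.

## VII. Appendix

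### A. Proof of (14)

By (13), we can fix $\eta$ slightly above $p/(rg)$ such that $\eta\max W\le1$ and $\eta\operatorname{den}(A_j)<p$ for all $j$. Put $m=\min\{n_1/\gamma,\,n_2/(1-\gamma)\}=n-o(n)$. Replace each $a\in\mathcal X$ by a clique, called a block, of size $n_a=\lfloor\mu_am\rfloor$. Join nodes of distinct blocks $a,b$ independently with probability $\eta W_{ab}$. Join each of the remaining $o(n)$ spare nodes to all other nodes.

The blocks of $A_j$ contain at most $n_1$ nodes, and those of $A_j^c$ contain at most $n_2$. Distributing the spare nodes therefore gives a set $S_j$ of size exactly $n_1$. These sets have the required limiting intersections.

By Latała's theorem [19], a matrix with at most $n$ rows and columns, whose entries are independent, centered and bounded by one, has expected spectral norm $O(\sqrt n)$. Together with Hoeffding's inequality, this lets us fix an outcome in which each adjacency matrix between two blocks is within $o(n)$ of its mean, both in spectral norm and in every row and column sum. In particular,
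$$e(S_j,S_j^c)=(\eta\operatorname{den}(A_j)+o(1))\,n_1n_2\le p\,n_1n_2.$$

Let $A$ be $A_j$ or $A_j^c$. The Laplacian induced on its blocks is within $o(n)$ of its mean in spectral norm. The mean preserves the vectors constant on blocks, and its second eigenvalue on them is $(\eta\operatorname{gap}(A)+o(1))n$. Its remaining eigenvalues are
$$n_a+\eta\sum_{b\in A\setminus\{a\}}W_{ab}n_b,\qquad a\in A.$$
Testing the gap with the centered indicator of $a$ gives
$$\eta g\Big(1-\frac{\mu_a}{\mu(A)}\Big)\le\eta\sum_{b\in A\setminus\{a\}}W_{ab}\mu_b\le\mu(A)-\mu_a.$$
The outer terms show that $\eta g\le\mu(A)$. The first inequality then shows that the remaining eigenvalues are also at least $(\eta g-o(1))n$, which exceeds $\alpha=np/r$ for large $n$. Adding a node adjacent to all others increases the algebraic connectivity. Hence each $S_j$ is admissible.

For any unit vector $\widehat{\mathbf u}$, the sum $\sum_j(\widehat{\mathbf u}^T\mathbf u_{S_j})^2$ is at most the largest eigenvalue of the Gram matrix of the $\mathbf u_{S_j}$. That matrix tends to $\mathbf R$. Taking expectations and choosing the worst $j$ proves (14).

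### B. Proof of the lower bound in (8)

We prove the bound for each $n$, writing $\gamma=n_1/n$ and assuming $\gamma r<1$. Put $Q=pn_1n_2$. For a symmetric matrix $\mathbf Z$ with diagonal $\mathbf z$ and an edge $ab$, put $c_{ab}=z_a+z_b-2Z_{ab}$. All sums over $ab$ run over the edges of $G$, and $\mathbf e_a$ is a coordinate vector. Let $\mathcal K$ be the compact convex set defined by
$$\mathbf Z\succeq\mathbf z\mathbf z^T,\quad\mathbf 1^T\mathbf z=n_1,\quad\mathbf Z\mathbf 1=n_1\mathbf z,\quad0\le c_{ab}\le1,\quad\sum_{ab}c_{ab}\le Q,$$
$$\sum_{ab}Z_{ab}(\mathbf e_a-\mathbf e_b)(\mathbf e_a-\mathbf e_b)^T\succeq\alpha\big(\operatorname{diag}(\mathbf z)-\mathbf Z/n_1\big).\tag{22}$$
It contains $\mathbf 1_S\mathbf 1_S^T$ for every admissible $S$.

Let $\mathbf P=\mathbf I-\mathbf 1\mathbf 1^T/n$ and $\mathbf U(\mathbf Z)=\mathbf P\mathbf Z\mathbf P/(n\gamma(1-\gamma))$. This matrix is PSD with trace one, and $\mathbf U(\mathbf 1_S\mathbf 1_S^T)=\mathbf u_S\mathbf u_S^T$. The minimax theorem gives
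$$\max_{\mathbf Y\succeq0,\ \operatorname{tr}\mathbf Y=1}\ \min_{\mathbf Z\in\mathcal K}\operatorname{tr}(\mathbf Y\mathbf U(\mathbf Z))=\min_{\mathbf Z\in\mathcal K}\lambda_{\max}(\mathbf U(\mathbf Z))=:\omega.$$
The estimator takes an optimal $\mathbf Y$ and samples from an orthonormal eigenbasis of it, using the eigenvalues as probabilities. Its expected overlap with every admissible set is at least $\omega$.

Fix $\mathbf Z$ attaining the minimum on the right. We have the orthogonal decomposition
$$\mathbf Z-\gamma^2\mathbf 1\mathbf 1^T=\mathbf P\mathbf Z\mathbf P+\gamma(\mathbf P\mathbf z)\mathbf 1^T+\gamma\mathbf 1(\mathbf P\mathbf z)^T.$$
Also $\|\mathbf U(\mathbf Z)\|_F^2\le\omega$, and $\mathbf Z\succeq\mathbf z\mathbf z^T$ gives $\|\mathbf P\mathbf z\|^2\le n\gamma(1-\gamma)\omega$. Therefore
$$\|\mathbf Z-\gamma^2\mathbf 1\mathbf 1^T\|_F^2\le\gamma^2n^2\omega,\qquad\|\mathbf Z\|_F^2\le\gamma^4n^2+\gamma^2n^2\omega.\tag{23}$$

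Take the trace inner product of (22) with $\mathbf Z$. Using $\|\mathbf z\|^2\ge\gamma^2n$, (23), and $\alpha n=Q/(r\gamma(1-\gamma))$, we obtain
$$\sum_{ab}Z_{ab}c_{ab}\ge\alpha\big(\|\mathbf z\|^2-\|\mathbf Z\|_F^2/n_1\big)\ge\frac Qr(\gamma-2\omega).$$
Subtract $\gamma^2\sum c_{ab}\le\gamma^2Q$. Since $\sum c_{ab}^2\le Q$, the Cauchy–Schwarz inequality and (23) give
$$\frac Qr\big(\gamma(1-\gamma r)-2\omega\big)\le\sum_{ab}(Z_{ab}-\gamma^2)c_{ab}\le\gamma n\sqrt{\omega Q/2}.$$
If $\omega>\gamma(1-\gamma r)/4$, the desired bound already holds. Otherwise,
$$\omega\ge\frac{p\gamma(1-\gamma)(1-\gamma r)^2}{2r^2}\ge\frac{\gamma^3(1-\gamma r)^2}4\,p.$$

### C. Proof of (17)

The two-means cost of $T$ on the entries of $\mathbf y$ is $1-(\mathbf y^T\mathbf u_T)^2$. An optimal $T$ thus satisfies $(\mathbf y^T\mathbf u_T)^2\ge(\mathbf y^T\mathbf u_S)^2\ge\kappa$. As in (21), this gives $|\mathbf u_T^T\mathbf u_S|\ge\sqrt{1-r}$.

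We may take $\tau=|T|/n\le1/2$. Put $q=|\mathbf x_T^T\mathbf x_S|/n$. Then $0<q\le2\tau$ and $|\mathbf u_T^T\mathbf u_S|=q/(2\sqrt{\tau(1-\tau)})$. Hence
$$q^2\ge4(1-r)\tau(1-\tau)\ge(1-r)\,q(2-q).$$
Thus $q\ge2(1-r)/(2-r)$, and the detectability $(1+q)/2$ is at least (17).

For sharpness, choose $c\in(\sqrt{1-r},1)$ and now put $\tau=c^2/(1+c^2)$. Use a template with three points of masses $\tau$, $1/2-\tau$ and $1/2$, and weights
$$W_{12}=2,\qquad W_{23}=\zeta/(1-\tau),\qquad W_{13}=0.$$
Here $\zeta>1$ is close enough to one that $W_{23}\le2$ and $\zeta(1-c^2)<r$. The set $\{1,2\}$ has gap $1$ and density $\zeta(1-c^2)$. Apply the construction of Appendix A with $g=1$ and no spare nodes, giving block 3 exactly $n/2$ nodes. The union $S$ of blocks 1 and 2 is admissible, since its complement is a clique. Let $T$ be block 1. Then $\mathbf u_S^T\mathbf u_T\to c$.

On centered vectors constant on blocks, $\mathbb E\mathbf L/(\eta n)$ equals, up to $o(1)$,
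$$(\mathbf I-\mathbf u_S\mathbf u_S^T)+\zeta(\mathbf I-\mathbf u_T\mathbf u_T^T).$$
Its lowest eigenvalue there is at most $\zeta(1-c^2)+o(1)$, while all its other eigenvalues on $\mathbf 1^\perp$ are at least $1-o(1)$. Since $\|\mathbf L-\mathbb E\mathbf L\|=o(n)$, the Fiedler vector is, up to sign, within $o(1)$ of $s\mathbf u_S+t\mathbf u_T$. Here $(s,t)$ is a positive eigenvector of the map $(s,t)\mapsto(s+ct,\ \zeta(cs+t))$. The equality $1+ct/s=\zeta(1+cs/t)$ forces $t>s$. So the limiting vector has a strictly larger overlap with $T$ than with $S$. After scaling by $\sqrt n$, it takes three values $y_1>y_2>y_3$ on the blocks.

A set containing mass $m_a\in[0,\mu_a]$ from block $a$ has limiting overlap
$$\Big(\sum_am_ay_a\Big)^2\Big(\frac1m+\frac1{1-m}\Big),\qquad m=\sum_am_a,$$
with value zero at $m=0,1$. This function is continuous and convex on the box, so its maximizers form a union of faces. Separating block 2 from blocks 1 and 3 is not optimal, because nearest-centroid clusters on a line are intervals. The only maximizing vertices are therefore $T$ and $T^c$, and there are no other maximizers. By compactness, K-means returns $T$ or $T^c$ up to $o(n)$ nodes. Its detectability tends to $1/2+\tau$, which approaches (17) as $c\downarrow\sqrt{1-r}$.

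### D. Proof of the upper bound in (19)

Fix $\rho\in(1,r)$, and let $H$ be the binary entropy in bits. For small $\delta>0$, put $\delta'=\delta/(\rho(1-\delta))$ and
$$\Gamma=H(\delta)-\delta-(1-\delta)H(\delta')=(1-1/\rho)\,\delta\log_2(1/\delta)+O(\delta).$$
Fix $\delta$ with $1/\delta$ an integer, $\delta'<1/2$ and $\Gamma>0$. Let $k$ be a large multiple of $1/\delta$, and put
$$w=\delta k,\qquad\ell=\lfloor(k-w)(1-H(\delta'))\rfloor-1.$$

Choose $g_1,\dots,g_k$ independently and uniformly in $\mathbb F_2^\ell$. Call a nonzero $a\in\mathbb F_2^\ell$ *good* if
$$\#\{i:a\cdot g_i=1\}=w,\qquad\#\{i:a\cdot g_i=0,\ b\cdot g_i=1\}\ge w/\rho\quad\text{for all }b\notin\{0,a\}.$$
Conditional on the first requirement, each count in the second is Binomial$(k-w,1/2)$. It falls below $w/\rho=\delta'(k-w)$ with probability at most $2^{-(k-w)(1-H(\delta'))}\le2^{-\ell-1}$. By a union bound, the expected number of good vectors is at least
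$$\frac12(2^\ell-1)\binom kw2^{-k}=2^{(\Gamma-o(1))k}.$$
For large $k$, fix a choice with $J\ge2^{\Gamma k/2}$ good vectors.

Take $\mathcal X=\mathbb F_2^\ell$ with the uniform measure and $W_{vv'}=2^\ell\,\#\{i:g_i=v+v'\}$. For good $a$, the set $A_a=\{v:a\cdot v=0\}$ has $\operatorname{den}(A_a)=2w$. On either side of this cut, the characters $(-1)^{b\cdot v}$, with $b$ taken modulo $a$, diagonalize the form (12). Their eigenvalues are
$$2\,\#\{i:a\cdot g_i=0,\ b\cdot g_i=1\}.$$
Both gaps are thus at least $g=2w/\rho$, and $2w<rg$. If $p2^k\le\delta$, then $p\max W\le p2^kk\le w<rg$, so (13) holds.

Distinct sets $A_a$ are uncorrelated, and (14) gives $\limsup\Omega_n\le2^{-\Gamma k/2}$. For small $p$, take the largest permitted $k$, so that $2^{-k}\le2^{1/\delta}p/\delta$. This proves the bound with $\beta=\Gamma/2$. Enlarging $C$ covers the remaining values of $p$.

### E. Proof of (20)

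Let $k$ be a large odd constant. Give $\mathcal X=\{1,\dots,N\}^k\times\{-1,1\}^k$ the uniform measure, and put
$$W_{(e,s),(e',s')}=N\sum_i1_{\{e_i=e_i'\}}(1+s_is_i').$$
For each $z\in\{-1,1\}^{k\times N}$, let $A_z=\{(e,s):\sum_is_iz_{i,e_i}>0\}$. The map $s_i\mapsto s_iz_{i,e_i}$ preserves the template, and $A_z^c=A_{-z}$. It therefore suffices to find the density and gap of $A=\{\Sigma>0\}$, where $\Sigma=\sum_is_i$.

Put $b=\mathbb E|\Sigma|/k$, $h=b|\Sigma|$ and $w=kb^2$. Then $\mathbb Eh=\mathbb Eh^2=w$, and $w\to2/\pi$ as $k\to\infty$. Since $\mathbb E[s_i1_A]=b/2$, a point of $A$ has $\mu$-weighted degree $(k+h)/2$ into $A$ and $(k-h)/2$ into $A^c$. Thus $\operatorname{den}(A)=k-w$. We claim that, with $t=5/8<2/\pi$ and $k$ large enough independently of $N$,
$$\operatorname{gap}(A)\ge(k-t)/2.\tag{24}$$

Let $f$ vanish off $A$ and have mean zero. Put $F_i=\mathbb E[f\mid e_i]$ and $G_i=\mathbb E[fs_i\mid e_i]$. Expanding (12) gives
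$$\mathcal E_A(f)=\tfrac12\mathbb E[f^2(k+h)]-B,\qquad B=\sum_i\mathbb E[F_i^2+G_i^2].$$
Also $B=\mathbb E[f\Phi]$, where $\Phi=\sum_i(F_i+s_iG_i)$. Define $\nu(\phi)=2\,\mathbb E[1_A\,\phi/(h+t)]$. By the Cauchy–Schwarz inequality,
$$B^2\le\tfrac12\mathbb E[f^2(h+t)]\;\nu(\Phi^2).$$
So (24) follows once we show that $\nu(\Phi^2)\le B$.

First consider $m=\nu(1)=\mathbb E[1/(h+t)]$. We have
$$\frac1{h+t}=\frac1{1+t}+\frac{1-h}{(1+t)^2}+\frac{(1-h)^2}{(1+t)^2(h+t)}.$$
Since $h\ge0$ and $\mathbb E(1-h)=\mathbb E(1-h)^2=1-w$, it follows that for large $k$,
$$m\le\frac{1+t-w}{t(1+t)}<0.98.$$

Next, symmetry gives $0\le\nu(s_i)=\nu(\Sigma)/k\le1/(t\sqrt k)$. The matrix $(\nu(s_is_j))$ is PSD, invariant under permutations, and has trace $km$. Its eigenvalue on $\mathbf 1$ is $\mathbb E[\Sigma^2/(h+t)]/k$. This is at most $m$, because $\Sigma^2$ increases and $1/(h+t)$ decreases with $|\Sigma|$. Its other eigenvalue has multiplicity $k-1$, and so is at most $km/(k-1)$.

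Given $s$, the variables $F_i+s_i(G_i-\mathbb EG_i)$ are independent and centered. Hence
$$\nu(\Phi^2)\le\Big(m+\frac1{t\sqrt k}\Big)\sum_i\big(\mathbb EF_i^2+\operatorname{Var}G_i\big)+\frac{km}{k-1}\sum_i(\mathbb EG_i)^2\le B$$
for large $k$. This proves (24).

Fix such a $k\ge5$ with $w>t$, and put $r_0=2(k-w)/(k-t)\in(1,2)$. For $p\le1/5$, take $N=\lfloor1/(5p)\rfloor$. Since $\max W=2kN$, condition (13) holds with $g=(k-t)/2$ whenever $r>r_0$.

Finally, $\lambda_{\max}(\mathbf R)/J$ is the operator norm on $L^2(\mu)$ of the kernel
$$K(x,x')=\mathbb E_z\big[(2\cdot1_{A_z}(x)-1)(2\cdot1_{A_z}(x')-1)\big].$$
This kernel is bounded by one in absolute value, and it vanishes unless $e_i=e_i'$ for some $i$. Its absolute $\mu$-weighted row sums, and hence its norm, are at most $k/N\le10kp$. By (14), this proves (20) with $C_0=10k$. For $p>1/5$ that bound is trivial.

## References

[1] P.-Y. Chen and A. O. Hero III, "Phase transitions in spectral community detection," arXiv:1409.3207.

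[2] P.-Y. Chen and A. O. Hero III, "Phase transitions in spectral community detection of large noisy networks," arXiv:1504.02412.

[3] P.-Y. Chen and A. O. Hero III, "Phase transitions and a model order selection criterion for spectral graph clustering," arXiv:1604.03159.

[4] K. Makarychev, Y. Makarychev, and A. Vijayaraghavan, "Approximation algorithms for semi-random partitioning problems," *STOC*, 2012.

[5] A. Bhaskara, A. V. Jha, M. Kapralov, N. S. Manoj, D. Mazzali, and W. Wrzos-Kaminska, "On the robustness of spectral algorithms for semirandom stochastic block models," arXiv:2412.14315.

[6] A. Moitra, W. Perry, and A. S. Wein, "How robust are reconstruction thresholds for community detection?" arXiv:1511.01473.

[7] S. B. Hopkins, Y. Hua, S. Mohanty, A. Rajaraman, and D. Steurer, "Optimal robust community detection," arXiv:2611.25157.

[8] R. Peng, H. Sun, and L. Zanetti, "Partitioning well-clustered graphs: Spectral clustering works!" *SIAM J. Comput.*, 2017.

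[9] P. Macgregor and H. Sun, "A tighter analysis of spectral clustering, and beyond," arXiv:2208.01724.

[10] S. Ling and T. Strohmer, "Certifying global optimality of graph cuts via semidefinite relaxation: A performance guarantee for spectral clustering," *Found. Comput. Math.*, 2020.

[11] M. Boedihardjo, S. Deng, and T. Strohmer, "A performance guarantee for spectral clustering," arXiv:2007.05627.

[12] C. Davis and W. M. Kahan, "The rotation of eigenvectors by a perturbation. III," *SIAM J. Numer. Anal.*, 1970.

[13] A. Seelmann, "Semidefinite perturbations in the subspace perturbation problem," arXiv:1708.02463.

[14] U. Feige and M. Langberg, "The RPR² rounding technique for semidefinite programs," *J. Algorithms*, 2006.

[15] M. Meilă, "The uniqueness of a good optimum for K-means," *ICML*, 2006.

[16] N. Alon and Y. Roichman, "Random Cayley graphs and expanders," *Random Structures & Algorithms*, 1994.

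[17] S. Karmalkar, A. Klivans, and P. Kothari, "List-decodable linear regression," *NeurIPS*, 2019.

[18] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013, Theorem 3.1.

[19] R. Latała, "Some estimates of norms of random matrices," *Proc. Amer. Math. Soc.*, 2005.
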